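# SPECTRAL–RIDGE EQUIVALENCE AT FINITE SAMPLE SIZE: SHARP ERROR BOUNDS AND EARLY STOPPING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Small covariance eigenvalues suppress the double-descent peak much as a ridge penalty does. Recent work showed that, near interpolation, the noise risk depends only on the penalty times the sum of the inverse eigenvalues. However, that result concerns a deterministic approximation of the risk, and it needs the effective penalty to be much smaller than every eigenvalue. Here, we prove the equivalence for the estimators themselves, at finite sample size, for rotation-invariant inputs with arbitrary singular values. It holds for every smooth spectral method, including gradient descent with early stopping. For Gaussian inputs, we determine the order of the error at the peak by matching upper and lower bounds. This gives a necessary and sufficient condition for the equivalence, strictly weaker than the earlier one. We also compute the leading part of the exact risk that a penalty change fails to reproduce. Within the deterministic approximation, we prove that this part is positive at every sample size.

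## 1 INTRODUCTION

The prediction error of a linear model peaks when the number of samples $n$ is close to the dimension $d$ (Hastie et al., 2022). Label noise causes this peak, and its contribution to the error is called the noise risk. Both a ridge penalty $\lambda$ and the covariance eigenvalues $\mu_k$ affect the height of the peak.

Anonymous (2026, Theorem 1) identified how the two combine. Let $S_1=\sum_k\mu_k^{-1}$ and $\kappa_0=\sqrt{\lambda/S_1}$. Under the weak-ridge condition $\kappa_0/\mu_{\min}\to0$, the deterministic equivalent (DE) of the noise risk satisfies

$$\frac{\mathcal V_{\rm DE}}{\sigma^2}=\bigl(1+O(\kappa_0/\mu_{\min})\bigr)\frac{d}{\sqrt{(n-d)^2+4\lambda S_1}}\tag{1}$$

on the peak region $|n-d|\le2L\sqrt{\lambda S_1}$. Spectra with equal $\lambda S_1$ thus share a leading curve. That work calls the remaining difference between their risks the shape effect.

However, Eq. (1) does not concern the risk of the actual estimator. Anonymous (2026) leaves open both the transfer to finite dimensions and the case of early stopping, and observes a positive shape effect only numerically. It is also unclear whether the weak-ridge condition is needed.

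To address these questions, we compare the estimator directly with an estimator trained on the whitened inputs. The comparison holds the singular values of the whitened inputs fixed, so it needs no approximation of either risk.

Our main contributions are as follows.

- **Equivalence of the estimators at finite sample size.** For rotation-invariant inputs, spectra with equal $\lambda S_1$ give nearly the same map from labels to predictions. The flat spectrum has the smallest exact ridge noise risk among them, for all $n$, $d$, and $\lambda$ (Section 4, Theorem 1).
- **Extension to early stopping.** The same error bound holds for every smooth spectral method. For gradient flow, the spectrum acts by rescaling time (Theorem 1(c)).
- **A necessary and sufficient condition.** For Gaussian inputs, we find the order of the error at the peak, characterize the spectra whose exact risk follows the leading curve, and compute the leading shape effect (Section 5, Theorem 2).
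- **The sign of the shape effect.** In the DE, a steeper spectrum has a strictly positive shape effect at every sample size and penalty (Section 6, Theorem 3).

## 2 RELATED WORK

**Spectral risk theory.** Cheng & Montanari (2024) and Misiakiewicz & Saeed (2024) prove multiplicative error bounds for the DE. Their bounds for positive penalties deteriorate as the penalty vanishes at $n=d$. Ali et al. (2019) compare gradient flow with ridge regression on the same inputs, and Cheng (2026) proves DEs for analytic spectral filters at the scale of the spectral bulk. We instead compare two covariances, and our error decreases as the penalty vanishes.

**Spectral structure as regularization.** Whitening does not increase the ridgeless noise risk (Holzmüller, 2021, Remark G.1). Theorem 1(a) is a quantitative counterpart at positive penalty for rotation-invariant inputs. For complex Wishart matrices with fixed $n-d$, the sum $S_1$ is known to set the scale of the smallest eigenvalue (Hachem et al., 2016). The closest work is Anonymous (2026), to which the role of $\lambda S_1$ in the noise curve, Eq. (1), and the notion of the shape effect are due.

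**Randomly rotated matrices.** Our proof studies the inverse of a fixed matrix plus a randomly rotated one. Replacing the rotated matrix by a scalar is the subordination principle of free probability (Kargin, 2015), and related effects occur in sketching (LeJeune et al., 2024). We need relative bounds when both matrices may be nearly singular. To obtain them, we adapt the block splitting of Halko et al. (2011) and use a Gaussian comparison in the spirit of Tropp (2012). Our moment bound for Gaussian inputs follows the loop-equation method of Bourgade et al. (2022).

## 3 MODEL AND FLAT REFERENCE

Let $d\ge2$, $\Sigma=\operatorname{diag}(\mu_1,\dots,\mu_d)\succ0$, and $X=Z\Sigma^{1/2}\in\mathbb R^{n\times d}$. The label noise is centered, independent of $X$, and has covariance $\sigma^2I$. With $R=(X^\top X+\lambda I)^{-1}$ and $\lambda>0$, a spectral method is an estimator

$$\widehat w=\chi(RX^\top X)\,RX^\top y,\qquad\chi\in C^2[0,1].$$

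We write $\|\chi\|_{C^2}=\max_{0\le j\le2}\sup|\chi^{(j)}|$. With $x=h/(1-h)$, the main examples are the following.

- Ridge regression has $\chi=1$.
- Gradient flow on $\frac12\|y-Xw\|^2$, run from zero for time $1/\lambda$, has $h\chi(h)=1-e^{-x}$.
- Gradient descent from zero, with $q\ge4$ steps of size $1/(\lambda q)\le1/(\mu_{\max}\|Z\|^2)$, has $h\chi(h)=1-(1-x/q)_+^q$.

All three have $\chi\ge1$. Their norms $\|\chi\|_{C^2}$ are bounded by an absolute constant, because in the last two cases the first three $x$-derivatives of $h\chi$ are at most $e^{-x/4}$ in absolute value.

A test input is $\Sigma^{1/2}z$ with $\mathbb Ezz^\top=I$. The prediction on it is $z^\top T^\chi y$, where

$$T^\chi:=\Sigma^{1/2}\chi(RX^\top X)RX^\top .$$

The noise risk given the inputs is therefore $\sigma^2\|T^\chi\|_F^2$. We drop the superscript for ridge regression.

We describe the scale and the shape of the spectrum by

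$$s:=\lambda S_1,\qquad b:=\frac sd,\qquad a_k:=\frac{d}{\mu_kS_1},\qquad v:=\frac1d\sum_k(a_k-1)^2 .$$

The $a_k$ have mean one. The *flat reference* $T_0^\chi$ is the same method applied to $Z$, with $(\Sigma,\lambda)$ replaced by $(I,b)$. It depends on the spectrum and the penalty only through $s$.

Our bounds involve two quantities,

$$\gamma:=\frac bd\operatorname{Tr}(Z^\top Z+bI)^{-1},\qquad\eta(x):=\frac1d\sum_k\frac{x(a_k-1)^2}{1+xa_k}.\tag{2}$$

The number $\gamma\in(0,1]$ is the fraction of directions that the flat ridge estimator leaves unlearned. The function $\eta$ is a truncated variance of the shape. It satisfies $\eta(x)\le xv\le xa_{\max}$ and

$$\min(1,t)\,\eta(x)\le\eta(tx)\le\max(1,t)\,\eta(x)\qquad(t>0).\tag{3}$$

## 4 EQUIVALENCE OF THE ESTIMATORS

Let $Z=Z_0U$, where $Z_0$ is any fixed matrix and $U$ is a Haar orthogonal matrix. Every law of $Z$ that is invariant under right multiplication by orthogonal matrices is a mixture of these. Examples are Gaussian inputs, heavy-tailed elliptical inputs, and Gaussian inputs with a separable correlation between samples. Write

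$$V^\chi:=\sigma^2\,\mathbb E_U\|T^\chi\|_F^2,\qquad V_0^\chi:=\sigma^2\|T_0^\chi\|_F^2 .$$

In whitened coordinates, the penalty on coordinate $k$ is $ba_k$. The penalty matters mainly on the roughly $\gamma d$ unlearned directions. When these directions are few and randomly oriented, they should see only its average $b$. The next theorem makes this precise (Appendix B).

**Theorem 1 (Spectral–ridge equivalence at finite sample size).** *There are absolute constants $c,C>0$ such that the following hold for all $n$, $d$, $Z_0$, $\Sigma$, and $\lambda$.*

*(a) Without further conditions,*

$$V-V_0\ \ge\ \sigma^2\,\mathbb E_U\|T-T_0\|_F^2+c\,\eta(\gamma)\,\bigl|\lambda\,\partial_\lambda V_0\bigr|.\tag{4}$$

*(b) If $\gamma+\eta(\gamma)\le c$, then*

$$V_0\le V\le\bigl(1+C\eta(\gamma)\bigr)V_0.\tag{5}$$

*(c) If $\gamma+\eta(\gamma)\le c$, then for every $\chi\in C^2[0,1]$,*

$$|V^\chi-V_0^\chi|+\sigma^2\,\mathbb E_U\|T^\chi-T_0^\chi\|_F^2\le C\,\|\chi\|_{C^2}^2\,\eta(\gamma)\,V_0.\tag{6}$$

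Two pairs $(\Sigma,\lambda)$ with equal $\lambda S_1$ have the same flat reference and the same $\gamma$. If both satisfy the condition, their ridge noise risks differ by at most $CV_0$ times the sum of their values of $\eta(\gamma)$. So does the mean squared difference between their responses to the same label noise. This is stronger than agreement of the risks, and it holds whether or not the DE describes the inputs.

For Gaussian inputs, Lemma C.1 gives $\mathbb E\gamma\le((d-n)_++\sqrt s+C)/d$. For $\mu_k=k^{-\alpha}$ with $\alpha\ge0$, we have $\eta(\gamma)\le(\alpha+1)\gamma$. At fixed $\alpha$, the error therefore vanishes in probability as $d\to\infty$ whenever $(d-n)_++\sqrt s=o(d)$. This range allows every $n\ge d$ and arbitrarily small penalties.

For gradient flow and gradient descent, $V_0\le V_0^\chi$, so Eq. (6) is also a relative bound. Raising the exponent from $\alpha$ to $\alpha+\Delta\alpha$ at training time $t$ is thus equivalent to keeping $\alpha$ and stopping at the earlier time

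$$t_{\rm eq}=t\,\frac{S_1(\alpha)}{S_1(\alpha+\Delta\alpha)}.$$

A version of the equivalence survives without rotation invariance. It suffices to assign the variances to the columns in random order, which covers all inputs with exchangeable columns.

**Proposition 1 (Arbitrary data).** *Let $Z=Z_0\Pi$, with $Z_0$ fixed and $\Pi$ a uniform permutation matrix. Let $\gamma_\infty$ be the largest diagonal entry of $b(Z_0^\top Z_0+bI)^{-1}$. For $p\in(0,1)$, with probability at least*

$$1-p-d\exp\Bigl(-\frac{1}{32(1+v)(\gamma_\infty+1/d)}\Bigr),$$

*every $\chi\in C^2[0,1]$ satisfies*

$$\|T^\chi-T_0^\chi\|_F^2\le Cp^{-1}\|\chi\|_{C^2}^2\,v(1+v)^2\,\gamma_\infty\,\|T_0\|_F^2 .$$

## 5 THE EQUIVALENCE CONDITION FOR GAUSSIAN INPUTS

We now ask whether the error in Eq. (5) has the correct order. Let $Z$ have independent standard Gaussian entries. Write $\mathcal V^\chi=\mathbb EV^\chi$ and $\mathcal V_0^\chi=\mathbb EV_0^\chi$ for the exact noise risks, and let

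$$\gamma_*:=\sqrt s/d,\qquad\eta_*:=\eta(\gamma_*).$$

Since $\gamma_*a_k=\kappa_0/\mu_k$, both $\gamma_*$ and $\eta_*$ are at most $\kappa_0/\mu_{\min}$. The following theorem is proved in Appendix C.

**Theorem 2 (Sharp error at the peak).**

*(a) For each $L$, there are $c_L,C_L>0$ with the following property. If $s\ge1$, $\gamma_*\le c_L$, and $|n-d|\le2L\sqrt s$, then $\mathcal V/\mathcal V_0-1\ge c_L\eta_*$. If also $\eta_*\le c_L$, then*

$$c_L\,\eta_*\le\frac{\mathcal V}{\mathcal V_0}-1\le C_L\,\eta_*.\tag{7}$$

*(b) Consider any sequence of problems with $s\to\infty$, $\gamma_*\to0$, and $(n-d)/(2\sqrt s)\to\ell\in\mathbb R$. Then*

$$\mathcal V\sim\frac{\sigma^2d}{\sqrt{(n-d)^2+4\lambda S_1}}\quad\Longleftrightarrow\quad\sum_k\frac{\mu_k^{-1}}{S_1}\,\frac{\kappa_0}{\mu_k+\kappa_0}\to0.\tag{8}$$

*In that case, for each fixed $\chi\in C^2[0,1]$,*

$$\frac{\sqrt s}{\sigma^2d}\,\mathcal V^\chi\to\frac1\pi\int_{\ell^2}^\infty\chi\Bigl(\frac x{1+x}\Bigr)^2\frac{\sqrt{x-\ell^2}}{(1+x)^2}\,dx.\tag{9}$$

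*(c) If the sequence also satisfies $\kappa_0/\mu_{\min}\to0$, then, with $\rho=\ell/\sqrt{1+\ell^2}$,*

$$\mathcal V-\mathcal V_0=\sigma^2v\Bigl(\frac{2-3\rho+\rho^3}{4}+o(1)\Bigr).\tag{10}$$

The weak-ridge condition asks every ratio $\kappa_0/\mu_k$ to be small, whereas Eq. (8) asks this only on a weighted average. For example, take $\lambda=1$, $\mu_d=d^{-3/4}$, and all other eigenvalues equal to one. Then $\kappa_0/\mu_{\min}\sim d^{1/4}$ diverges. The sum in Eq. (8) is nevertheless $O(d^{-1/4})$, so the exact risk follows the leading curve.

For gradient flow at time $t$ and $n=d$, Eq. (9) gives the noise risk

$$\mathcal V^\chi\sim\frac{4-2\sqrt2}{\sqrt\pi}\,\sigma^2d\,\sqrt{t/S_1}.$$

Equation (10) resolves a difference of order $v$ between two diverging risks. Finite-size corrections to each risk can be much larger. For least squares, the exact value $\sigma^2d/(n-d-1)$ and its DE $\sigma^2d/(n-d)$ already differ by a diverging amount when $1\ll n-d\ll\sqrt d$. Our comparison cancels such corrections.

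## 6 THE SHAPE EFFECT

For $\mu_k=k^{-\alpha}$, we have $v\to\alpha^2/(2\alpha+1)$ as $d\to\infty$. Let $\alpha'>\alpha\ge0$ and $\lambda_{\rm eq}=\lambda S_1(\alpha')/S_1(\alpha)$. Under the conditions of Theorem 2(c), the exact shape effect at $n=d$ satisfies

$$\mathcal V_{\alpha',\lambda}-\mathcal V_{\alpha,\lambda_{\rm eq}}\to\frac{\sigma^2}2\Bigl(\frac{\alpha'^2}{2\alpha'+1}-\frac{\alpha^2}{2\alpha+1}\Bigr)>0 .$$

For $\alpha=2$, $\alpha'=2.1$, and $\sigma^2=1$, the limit is $0.0240$. Anonymous (2026, Appendix D.1) measured $0.0239$ at $d=300$. That setting has $\kappa_0/\mu_{\min}=0.40$, so the agreement is closer than our theorem guarantees.

Away from the peak, Theorem 1(a) gives the sign of the exact shape effect when $\alpha=0$. For two nonflat spectra, we determine the sign in the DE, which is defined by

$$C_k=\frac{\mu_k}{\mu_k+\kappa},\quad\mathrm{df}_j=\sum_kC_k^j,\quad\mathrm{df}_1+\frac\lambda\kappa=n,\quad\mathcal V_{\rm DE}=\frac{\sigma^2\,\mathrm{df}_2}{n-\mathrm{df}_2}.\tag{11}$$

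**Theorem 3 (Ordering of whole noise curves).** *Let $\mu_1\ge\dots\ge\mu_d>0$. Let $\mu'$ be a positive spectrum such that $\mu_k/\mu'_k$ is nondecreasing and not constant. Then the DE of $(\mu',\lambda')$ is strictly above that of $(\mu,\lambda)$ for every $n>0$ if and only if $\lambda'S_1'\le\lambda S_1$.*

The proof is in Appendix D. The theorem applies to every increase of a power-law exponent. It also characterizes $\lambda_{\rm eq}$ without a weak-ridge condition: it is the smallest penalty at exponent $\alpha$ whose DE lies everywhere below that of $(\alpha',\lambda)$.

## 7 DISCUSSION

The equivalence between spectrum and penalty arises because a small set of randomly oriented directions sees only the mean of the inverse eigenvalues. This mechanism does not depend on the law of the singular values or on the particular spectral method. At the Gaussian peak, it fails exactly when eigenvalues of order $\kappa_0$ or smaller carry a nonvanishing share of $S_1$.

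**Limitations.** We treat the response to label noise and make no claim about the bias. Theorem 1 assumes rotation invariance. Proposition 1 needs only exchangeable columns, but it has no matching lower bound. Theorem 2 assumes $\lambda S_1\ge1$, and its limits are given without rates. Theorem 3 concerns the DE, and its exact counterpart for two nonflat spectra at every $n$ remains open.

## REPRODUCIBILITY STATEMENT

Appendices A–D contain all proofs. No new experiments were run.

## AI USE STATEMENT

An AI system derived the results and wrote this paper.

## A AUXILIARY ESTIMATES

This appendix fixes notation, states the standard estimates that we use, and bounds the inverse of the penalized Gram matrix. Constants may change from line to line. The $L^q$ norm of a random matrix means that of its operator norm.

By absorbing a rotation into $U$, we may assume $Z_0^\top Z_0=bW$, with $W=\operatorname{diag}(\omega_1,\dots,\omega_d)$ and $\omega_1\le\dots\le\omega_d$. Define

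$$\begin{gathered}A=U\operatorname{diag}(a)U^\top,\qquad B=A-I,\qquad G=(W+A)^{-1},\qquad G_0=(W+I)^{-1},\\ g_i=\frac1{1+\omega_i},\qquad N_j=\sum_ig_i^j,\qquad N=N_1=\gamma d,\qquad H=G_0^{1/2}BG_0^{1/2},\\ Q_i=(BGB)_{ii},\qquad Y_i=(BG_0B)_{ii},\qquad K=1+\|G\|_{L^8}.\end{gathered}$$

In Appendices A and B, $W$ is fixed. Since $W+I\preceq(1+\|G\|)(W+A)$,

$$G=G_0^{1/2}(I+H)^{-1}G_0^{1/2}\preceq(1+\|G\|)\,G_0.\tag{12}$$

**Gaussian matrices.** Let $\widehat\Lambda$ be the sample covariance of $m$ independent $\mathcal N(0,\Lambda)$ vectors. Koltchinskii & Lounici (2017) prove

$$\|\widehat\Lambda-\Lambda\|_{L^8}\le C\Bigl(\sqrt{\|\Lambda\|\operatorname{Tr}\Lambda/m}+\operatorname{Tr}\Lambda/m\Bigr).\tag{13}$$

If $\Gamma$ is a standard Gaussian $p\times r$ matrix with $r\ge2$ and $p-r\ge16$, then

$$\|(\Gamma^\top\Gamma)^{-1}\|_{L^8}\le\frac{Cp}{(p-r)^2},\qquad\|\operatorname{Tr}(\Gamma^\top\Gamma)^{-1}\|_{L^8}\le\frac{Cr}{p-r}.\tag{14}$$

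The first bound follows by integrating $\mathbb P\{\|\Gamma^+\|\ge te\sqrt p/(p-r+1)\}\le t^{-(p-r+1)}$, valid for $t\ge1$ (Halko et al., 2011, Proposition 10.4). The second holds because each diagonal entry is the reciprocal of a chi-squared variable with $p-r+1$ degrees of freedom.

**Haar moments.** For a traceless symmetric matrix $F$,

$$\|(UFU^\top)_{ij}\|_{L^4}\le C\|F\|_F/d.\tag{15}$$

To see this, write a standard Gaussian vector as $\xi=\|\xi\|u$. Jensen's inequality in $\|\xi\|^2$ gives $d\|u^\top Fu\|_{L^4}\le\|\xi^\top F\xi\|_{L^4}\le C\|F\|_F$. This is the case $i=j$, and polarization gives the other case.

The same representation gives $\mathbb EB_{ii}=0$ and $\mathbb EB_{ii}^2=2v/(d+2)$. The off-diagonal entries have equal second moments, and $\sum_j\mathbb EB_{ij}^2=v$. Hence

$$\mathbb E(BG_0^jB)_{ii}=v\,\frac{dN_j+(d-2)g_i^j}{(d-1)(d+2)}.\tag{16}$$

Equations (15) and (16), with Minkowski's inequality, yield

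$$\gamma v/2\le\mathbb EY_i\le\|Y_i\|_{L^2}\le C\gamma v.\tag{17}$$

**Lemma A.1 (Comparison).** *Let $F$ be a convex, lower semicontinuous function from positive semidefinite matrices to $[0,\infty]$. Then $\mathbb EF(A)$ is a symmetric convex function of $a$. If $a$ has mean one and $0\le a_k\le d/m$ for an integer $m\ge1$, then*

$$\mathbb EF(A)\le\mathbb EF(\Gamma^\top\Gamma/m),$$

*where $\Gamma$ is a standard Gaussian $m\times d$ matrix.*

*Proof.* The function $\bar F(M)=\mathbb EF(UMU^\top)$ is convex and depends only on the eigenvalues of $M$. This proves the first claim. Under the stated bounds, $m\le d$, and $a$ is a convex combination of vectors with $m$ entries equal to $d/m$ and the others zero. Therefore

$$\begin{aligned}\mathbb EF(A)&\le\bar F\bigl((d/m)I_m\oplus0\bigr)\\&\le\mathbb E\bar F\bigl((\Gamma\Gamma^\top/m)\oplus0\bigr)\\&=\mathbb EF(\Gamma^\top\Gamma/m).\end{aligned}$$

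The second line is Jensen's inequality. The third uses that $\Gamma\Gamma^\top\oplus0$ and $\Gamma^\top\Gamma$ have the same eigenvalues, and that the law of $\Gamma^\top\Gamma$ is rotation invariant. ∎

Take $F(M)=\|G_0^{1/2}(M-I)G_0^{1/2}\|^8$ and $m=\lfloor d/a_{\max}\rfloor\ge d/(2a_{\max})$. The lemma and Eq. (13) with $\Lambda=G_0$ give

$$\|H\|_{L^8}\le C(\sqrt\beta+\beta),\qquad\beta:=\gamma a_{\max}.\tag{18}$$

**Lemma A.2 (Inverse moments).** *Let $k\ge32$ be an integer, and suppose that $x=2k/d$ satisfies $x+\eta(x)\le1/24$. If $\omega_{k+1}>0$, then*

$$K\le C\Bigl(1+\frac1{\omega_{k+1}}+\frac1k\sum_{i>k}\frac1{\omega_i}\Bigr).$$

*Proof.* Let $m=2k$ and $\tau=1/(2x)\ge12$. If $a_j>\tau$, the $j$-th summand of $\eta(x)$ is at least $a_j/12$. These entries therefore contribute at most $1/2$ to the mean of $a$, and $\min(a,\tau)$ has mean at least $1/2$.

Dividing $\min(a,\tau)$ by its mean gives a vector $\hat a$ of mean one, with $\hat a\le d/m$ and $\hat a\le2a$. Apply Lemma A.1 to $\hat a$ and the convex function $F(M)=\lambda_{\min}(W+M)^{-8}$. This gives

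$$\|G\|_{L^8}\le2\,\|(W+\Gamma^\top\Gamma/m)^{-1}\|_{L^8}.$$

Split $\Gamma=(\Gamma_1,\Gamma_2)$, $W=W_1\oplus W_2$, and a vector $u=(u_1,u_2)$ after the first $k$ coordinates. Let $\mathcal E=u^\top(W+\Gamma^\top\Gamma/m)u$. Since $u_1=\Gamma_1^+(\Gamma u-\Gamma_2u_2)$,

$$\|u_1\|\le\|\Gamma_1^+\|\bigl(\sqrt m+\|\Gamma_2W_2^{-1/2}\|\bigr)\sqrt{\mathcal E},\qquad\|u_2\|^2\le\mathcal E/\omega_{k+1}.$$

It follows that

$$\|(W+\Gamma^\top\Gamma/m)^{-1}\|\le\omega_{k+1}^{-1}+2\|\Gamma_1^+\|^2\bigl(m+\|\Gamma_2W_2^{-1/2}\|^2\bigr).$$

By Eq. (14), $\|\Gamma_1^+\|^2$ has $L^8$ norm at most $C/k$. By Eq. (13), $\|\Gamma_2W_2^{-1/2}\|^2$ has $L^8$ norm at most $C(m/\omega_{k+1}+\operatorname{Tr}W_2^{-1})$. Independence of $\Gamma_1$ and $\Gamma_2$ completes the proof. ∎

## B PROOFS OF THEOREM 1 AND PROPOSITION 1

The proof of Theorem 1 has three steps. We first express both the change in the estimator and the change in its risk through $Q_i$. We then bound $Q_i$ from above, and finally from below.

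**An exact identity.** Let $M=G^{1/2}WG^{1/2}$, so that $0\preceq M\preceq I$. Put $\Phi_\chi=G^{1/2}\chi(M)G^{1/2}$ and $h_i=1-g_i$. Since $\Sigma^{1/2}R\Sigma^{1/2}=b^{-1}U^\top GU$, we have $T^\chi=b^{-1}U^\top\Phi_\chi Z_0^\top$. For the flat reference, $\Phi_\chi$ becomes $\operatorname{diag}(g_i\chi(h_i))$. Hence

$$\begin{aligned}\|T^\chi\|_F^2&=\frac1b\sum_i\omega_i\|\Phi_\chi e_i\|^2,\\ \|T^\chi-T_0^\chi\|_F^2&=\frac1b\sum_i\omega_i\|\Phi_\chi e_i-g_i\chi(h_i)e_i\|^2.\end{aligned}\tag{19}$$

In particular, $V_0=\sigma^2b^{-1}\sum_i\omega_ig_i^2$. Differentiating at fixed $Z_0$ gives $|\lambda\partial_\lambda V_0|=2\sigma^2b^{-1}\sum_i\omega_ig_i^3$.

For $\chi\in C^1[0,1]$, define

$$(D_i\chi)(h)=\chi(h_i)+h\,\frac{\chi(h)-\chi(h_i)}{h-h_i},$$

extended continuously at $h_i$. We claim that

$$\Phi_\chi e_i=g_i\bigl(\chi(h_i)e_i-\Phi_{D_i\chi}Be_i\bigr).\tag{20}$$

Let $u_1=G^{-1/2}e_i$, $u_2=G^{1/2}e_i$, and $u_3=G^{1/2}Be_i$. The relation $G^{-1}e_i=(1+\omega_i)e_i+Be_i$ gives $u_2=g_i(u_1-u_3)$. Also $Mu_1=\omega_iu_2$, so $(M-h_i)u_2=-g_iMu_3$. Therefore

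$$\begin{aligned}\chi(M)u_2&=\chi(h_i)u_2-g_i\bigl((D_i\chi)(M)-\chi(h_i)\bigr)u_3\\&=g_i\bigl(\chi(h_i)u_1-(D_i\chi)(M)u_3\bigr).\end{aligned}$$

Multiplying by $G^{1/2}$ proves Eq. (20).

Now let $\chi\in C^2$, and take the squared norm of Eq. (20). Its cross term contains $(\Phi_{D_i\chi}e_i)^\top Be_i$, to which we apply Eq. (20) again with $D_i\chi$ in place of $\chi$. The resulting multiple of $B_{ii}$ has mean zero, so

$$\mathbb E\|\Phi_\chi e_i\|^2=g_i^2\Bigl(\chi(h_i)^2+2g_i\chi(h_i)\,\mathbb E(B\Phi_{D_i^2\chi}B)_{ii}+\mathbb E\|\Phi_{D_i\chi}Be_i\|^2\Bigr).\tag{21}$$

The divided difference in $D_i\chi$ equals $\int_0^1\chi'(h_i+t(h-h_i))\,dt$. Thus $|D_i\chi|\le2\|\chi\|_{C^2}$ and $|D_i^2\chi|\le4\|\chi\|_{C^2}$. By the definition of $\Phi$,

$$|(B\Phi_{D_i^2\chi}B)_{ii}|\le4\|\chi\|_{C^2}Q_i,\qquad\|\Phi_{D_i\chi}Be_i\|^2\le4\|\chi\|_{C^2}^2\|G\|Q_i.\tag{22}$$

For ridge regression, $D_i1=1$, and Eqs. (19) and (21) give

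$$V-V_0=\frac{\sigma^2}b\sum_i\omega_ig_i^2\bigl(2g_i\,\mathbb EQ_i+\mathbb E\|GBe_i\|^2\bigr).\tag{23}$$

By Eqs. (19) and (20), the terms containing $\|GBe_i\|^2$ sum to $\sigma^2\mathbb E\|T-T_0\|_F^2$.

**The upper bound.** Let $\tau=2/\gamma\ge2$ and $\varphi(a)=\gamma(a-1)^2/(1+\gamma a)$. For $a\le\tau$, we have $\gamma(a-1)^2\le3\varphi(a)$. For $a>\tau$, we have $a\le6\varphi(a)$ and $\gamma(\tau-1)^2\le2a$.

Write $B=B'+A''$, where $A''=(A-\tau I)_+$, and let $r=\operatorname{Tr}A''/d\le1$. The inequalities above give

$$r\le6\eta(\gamma),\qquad\gamma\|B'\|_F^2/d\le12\eta(\gamma).$$

The matrix $B'+rI$ is traceless, and its Frobenius norm is at most that of $B'$. By Eq. (15) and Minkowski's inequality,

$$\|(B'G_0B')_{ii}\|_{L^2}\le CN\|B'\|_F^2/d^2+2r^2\le C\eta(\gamma).$$

Also $\|A''_{ii}\|_{L^2}\le\sqrt3\,r$, because $\mathbb EU_{ij}^4\le3/d^2$. Since $0\preceq A''\preceq G^{-1}$, we have $A''GA''\preceq A''$. Together with Eq. (12), this gives

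$$Q_i\le2(1+\|G\|)(B'G_0B')_{ii}+2A''_{ii}.$$

The Cauchy–Schwarz inequality yields $\mathbb E[(1+\|G\|)Q_i]\le CK^2\eta(\gamma)$. Inserting this into Eqs. (19)–(22), we obtain for all parameter values

$$|V^\chi-V_0^\chi|+\sigma^2\mathbb E\|T^\chi-T_0^\chi\|_F^2\le C\|\chi\|_{C^2}^2K^2\eta(\gamma)V_0.\tag{24}$$

It remains to bound $K$ when $\gamma+\eta(\gamma)\le c$. If $N<1/2$, then every $\omega_i>1$, so $K\le2$. Otherwise, take $k=\lceil64N\rceil$, so that $k\ge32$ and $2k/d\le132\gamma$. By Eq. (3), the condition of Lemma A.2 holds once $c\le1/3168$. For $i>k$, we have $g_i\le N/k\le1/2$, and hence $1/\omega_i\le2g_i$. The lemma then gives $K\le C$. This proves (c) and the upper bound in (b).

**The lower bound.** By Eq. (23), it suffices to prove $\mathbb EQ_i\ge c\eta(\gamma)$. Two applications of Eq. (20) with $\chi=1$ give

$$\mathbb EG_{ii}=g_i+g_i^2\,\mathbb EQ_i .$$

The entry $G_{ii}=\sup_u\{2u^\top e_i-u^\top(W+A)u\}$ is convex in $A$. By Lemma A.1, replacing some entries of $a$ by their average therefore cannot increase $\mathbb EQ_i$.

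Sort $a$ in decreasing order. Let $j$ be the largest index for which the average $\bar a$ of the first $j$ entries is at least $\tau$, with $j=0$ if there is none. We have $j<d$, because $a$ has mean one. Replace the first $j$ entries by $\bar a$, and mark the resulting quantities with a tilde.

By maximality of $j$, all later entries are below $\tau$. If $j\ge1$, maximality also gives $\bar a<(j+1)\tau/j\le2\tau$, and

$$\gamma j(\bar a-1)^2\ge\frac{j\bar a}2\ge\frac13\sum_{k\le j}(a_k+1)\ge\frac13\sum_{k\le j}\varphi(a_k).$$

The first two inequalities use $\bar a\ge2/\gamma\ge2$, and the last uses $\varphi(a)\le a+1$. For the remaining entries, $\gamma(a_k-1)^2\ge\varphi(a_k)$. Hence $\tilde\beta\le4$ and $\gamma\tilde v\ge\eta(\gamma)/3$.

By Eq. (12), $\tilde Q_i\ge\tilde Y_i/(1+\|\tilde H\|)$. Therefore

$$(\gamma\tilde v/2)^2\le(\mathbb E\tilde Y_i)^2\le\mathbb E\tilde Q_i\cdot\mathbb E\bigl[\tilde Y_i(1+\|\tilde H\|)\bigr]\le C\gamma\tilde v\,\mathbb E\tilde Q_i.$$

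The first step is Eq. (17), the second is the Cauchy–Schwarz inequality, and the third uses Eqs. (17) and (18). Thus $\mathbb EQ_i\ge\mathbb E\tilde Q_i\ge c\eta(\gamma)$. This proves (a) and the lower bound in (b). ∎

**Proof of Proposition 1.** Equations (19), (20), and (22) hold for every orthogonal $U$. They give

$$\|T^\chi-T_0^\chi\|_F^2\le4\|\chi\|_{C^2}^2\|G\|\,b^{-1}\sum_i\omega_ig_i^2Q_i.\tag{25}$$

We derive two matrix inequalities in the original coordinates of $Z_0$, where $A$ is diagonal with randomly permuted entries. First, distinct diagonal entries of $B$ have covariance $-v/(d-1)$, so

$$\mathbb EBG_0B=\frac v{d-1}\bigl(d\operatorname{diag}(G_0)-G_0\bigr)\preceq2v\gamma_\infty I.$$

Hence $\mathbb EY_i\le2v\gamma_\infty$.

Second, let $S=\{k:A_{kk}\ge1/2\}$, with coordinate projection $P_S$. This is a uniform subset of a fixed size $m$, and $m\ge d/(4(1+v))$ by the Paley–Zygmund inequality.

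We use the following bound (Tropp, 2011, Theorem 2.2). Sample positive semidefinite $d\times d$ matrices of norm at most $\epsilon$ uniformly without replacement. If their sum has mean $I$, then it is at least $I/2$ with probability at least $1-de^{-1/(8\epsilon)}$.

Apply this to the matrices $m^{-1}(I-G_0+dG_0^{1/2}e_ke_k^\top G_0^{1/2})$ for $k\in S$, with $\epsilon=4(1+v)(\gamma_\infty+1/d)$. On the resulting event,

$$\tfrac12(W+I)\preceq W+(d/m)P_S\preceq8(1+v)(W+A).$$

Thus $G\preceq16(1+v)G_0$, and $\|G\|Q_i\le256(1+v)^2Y_i$. Equation (25) and Markov's inequality for $\sum_i\omega_ig_i^2Y_i$ finish the proof. ∎

## C PROOF OF THEOREM 2

We average the bounds of Appendix B over the singular values of a Gaussian matrix. All the information needed about the flat reference comes from

$$N(t):=\sum_i\frac t{\omega_i+t},\qquad t>0 .$$

Let $\delta=n-d$, and let $\nu(t)$ be the positive root of $\nu^2+(\delta+tb)\nu=ts$. The root is decreasing and 1-Lipschitz in the coefficient $\delta+tb$, so

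$$|\nu(t)-\sqrt{ts}|\le|\delta|+tb,\qquad\nu(1)\le\sqrt s+(-\delta)_+ .\tag{26}$$

**Lemma C.1.** *For every integer $q\ge1$, we have $\|N(t)-\nu(t)\|_{L^{2q}}\le C_q$, uniformly in $n$, $d$, $b$, and $t$.*

*Proof.* Replacing $b$ by $tb$ reduces the claim to $t=1$. For the vector field $F(Z)=Z(Z^\top Z+bI)^{-1}$, direct differentiation gives

$$\begin{aligned}\langle Z,F\rangle&=d-N,\\ b\operatorname{div}F&=(\delta+N)N-(N-N_2),\\ b\,\langle\nabla N,F\rangle&=-2(N_2-N_3).\end{aligned}$$

Write $N^2+(\delta+b)N-s=(N-\nu)(N+\nu')$, where $\nu'=s/\nu>0$. For smooth $f$, Gaussian integration by parts applied to $f(N)F$ yields

$$\mathbb E\bigl[f(N)(N-\nu)(N+\nu')\bigr]=\mathbb E\bigl[f(N)(N-N_2)+2f'(N)(N_2-N_3)\bigr].$$

Choose $f(N)=(N-\nu)^{2q-1}/(N+\nu')$. Since $0\le N-N_2\le N$ and $0\le N_2-N_3\le\min(N,N^2)$,

$$\mathbb E|N-\nu|^{2q}\le3\,\mathbb E|N-\nu|^{2q-1}+(4q-2)\,\mathbb E|N-\nu|^{2q-2}.$$

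By Hölder's inequality, $x=\|N-\nu\|_{L^{2q}}$ satisfies $x^2\le3x+4q-2$. ∎

**Proof of (a).** Constants may now depend on $L$. Let

$$\hat N=N/\sqrt s,\qquad\hat S=s^{-1/2}\sum_i\omega_ig_i^3 .$$

Then

$$\gamma=\gamma_*\hat N,\qquad\hat S\le\frac{\gamma_*V_0}{\sigma^2}\le\hat N,\qquad|\lambda\partial_\lambda V_0|=\frac{2\sigma^2\hat S}{\gamma_*}.\tag{27}$$

By Lemma C.1, Eq. (26), and $s\ge1$, each moment of $\hat N$ is bounded by a constant.

To bound $\mathbb E\hat S$ from below, note that for $t\ge1$,

$$2N(2t)-N(t)-N(3t)=\sum_i\frac{2t^2\omega_i}{(\omega_i+t)(\omega_i+2t)(\omega_i+3t)}\le2t^2\sqrt s\,\hat S.$$

Lemma C.1 and Eq. (26) therefore give

$$2t^2\,\mathbb E\hat S\ge(2\sqrt2-1-\sqrt3)\sqrt t-8L-8t\gamma_*-C.$$

The coefficient of $\sqrt t$ is positive. Choose $t$ large in terms of $L$, and require $\gamma_*\le1/t$. Then $\mathbb E\hat S\ge c$, and Eq. (27) gives $c\le\gamma_*\mathcal V_0/\sigma^2\le C$.

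By Eq. (3), $\eta(\gamma)\ge\eta_*\hat S/(1+\hat S)$. Theorem 1(a) and Jensen's inequality now give

$$\mathcal V-\mathcal V_0\ge\frac{c\sigma^2\eta_*}{\gamma_*}\,\mathbb E\frac{\hat S^2}{1+\hat S}\ge c\,\eta_*\mathcal V_0.$$

For the upper bound, take $k=\lceil(4L+32)\sqrt s\rceil$. By Eq. (3), the condition of Lemma A.2 holds when $\gamma_*$ and $\eta_*$ are small enough. Let $Z'$ consist of the first $d-k$ columns of $Z$. Cauchy interlacing gives

$$\frac1{\omega_{k+1}}\le b\|(Z'^\top Z')^{-1}\|,\qquad\frac1k\sum_{i>k}\frac1{\omega_i}\le\frac bk\operatorname{Tr}(Z'^\top Z')^{-1}.$$

Here $n-(d-k)\ge k/2\ge16$ and $n\le2d$. By Eq. (14), both right sides have $L^8$ norm at most $Cs/k^2\le C$. Hence $\mathbb EK^8\le C$.

Finally, average Eq. (24), using $\eta(\gamma)\le(1+\hat N)\eta_*$, Eq. (27), and Hölder's inequality. This gives

$$|\mathcal V^\chi-\mathcal V_0^\chi|\le C\|\chi\|_{C^2}^2\,\eta_*\mathcal V_0,\tag{28}$$

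which completes (a).

**Proof of (b).** Since $b/\sqrt s=\gamma_*\to0$, Lemma C.1 gives, in every $L^q$ with $q<\infty$,

$$\frac{N(t)}{\sqrt s}\to\sqrt{\ell^2+t}-\ell=\int\frac t{x+t}\,m_\ell(dx),\tag{29}$$

where $m_\ell$ has an atom of mass $|\ell|-\ell$ at zero and density $\sqrt{x-\ell^2}/(\pi x)$ on $x>\ell^2$. The equality follows from partial fractions and the substitution $x=\ell^2+y^2$.

The functions $(1+x)/(x+t)$, for $t>0$, span a dense subspace of $C[0,\infty]$. Indeed, their derivatives in $t$ at $t=1$ give all nonnegative powers of $1/(1+x)$. Moreover,

$$\Bigl|s^{-1/2}\sum_if(\omega_i)\Bigr|\le\hat N\sup_x(1+x)|f(x)| .$$

By approximation, Eq. (29) therefore extends to

$$s^{-1/2}\sum_if(\omega_i)\to\int f\,dm_\ell\tag{30}$$

in every such $L^q$, whenever $(1+x)f(x)$ is continuous on $[0,\infty]$.

The choice $f(x)=x(1+x)^{-2}\chi(x/(1+x))^2$ proves Eq. (9) for $\mathcal V_0^\chi$. For $\chi=1$, differentiating the equality in Eq. (29) at $t=1$ evaluates the integral as $1/(2\sqrt{1+\ell^2})$. Thus $\mathcal V_0$ follows the leading curve. By (a), $\mathcal V$ does so if and only if $\eta_*\to0$. In that case, Eq. (28) transfers Eq. (9) to $\mathcal V^\chi$.

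Since $a$ has mean one, the sum in Eq. (8) equals

$$\frac1d\sum_k\frac{\gamma_*a_k^2}{1+\gamma_*a_k}=\frac{\gamma_*}{1+\gamma_*}+\frac{\eta_*}{(1+\gamma_*)^2}.$$

It therefore tends to zero exactly when $\eta_*$ does.

**Proof of (c).** By Eq. (12), $G-G_0=G_0^{1/2}JG_0^{1/2}$, where $J=-H(I+H)^{-1}$ and $\|J\|\le\|H\|(1+\|G\|)$. Since $G_0\preceq I$,

$$|Q_i-Y_i|\le\|J\|Y_i,\qquad\bigl|\|GBe_i\|^2-\|G_0Be_i\|^2\bigr|\le(2\|J\|+\|J\|^2)Y_i.$$

By Eqs. (17) and (18) and Hölder's inequality, replacing $G$ by $G_0$ in Eq. (23) changes its value by at most

$$CK^2(\sqrt\beta+\beta^2)\,\gamma vV_0.$$

Here $\beta=\hat N\kappa_0/\mu_{\min}$ and $\gamma V_0\le\sigma^2\hat N^2$. The moment bounds from (a) show that this error has mean $o(1)\,\sigma^2v$.

By Eq. (16), the expression after the replacement is

$$\sigma^2v\,\frac{d^2}{(d-1)(d+2)}\cdot\frac1s\sum_i\omega_ig_i^2\Bigl(2g_iN+N_2+\frac{3(d-2)}dg_i^2\Bigr).$$

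The last term in parentheses contributes at most $3N/s$ to the normalized sum, and the mean of this bound tends to zero. Let $r=\sqrt{1+\ell^2}$. Equation (30) and the first two derivatives of the equality in Eq. (29) give, in $L^2$,

$$\frac N{\sqrt s}\to r-\ell,\qquad\frac{\sum_i\omega_ig_i^2}{\sqrt s}\to\frac1{2r},\qquad\frac{\sum_i\omega_ig_i^3}{\sqrt s}\to\frac1{8r^3}.$$

Since $N_2=N-\sum_i\omega_ig_i^2$, the mean of the normalized sum tends to

$$\frac{r-\ell}{4r^3}+\frac1{2r}\Bigl(r-\ell-\frac1{2r}\Bigr)=\frac{2-3\rho+\rho^3}4,$$

where we used $\rho=\ell/r$ and $r^{-2}=1-\rho^2$. As $d\to\infty$ along the sequence, this proves Eq. (10). ∎

## D PROOF OF THEOREM 3

We join the two spectra by a path with constant $\lambda S_1$ and show that $\mathrm{df}_2$ increases along it. Let $p_k=\lambda/\mu_k$ and $t=\kappa/\lambda$. Equation (11) becomes $C_k=1/(1+tp_k)$ and $\mathrm{df}_1+1/t=n$, so

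$$n-\mathrm{df}_2=\frac1t+\sum_kC_k(1-C_k).\tag{31}$$

Suppose first that $\lambda'S_1'=\lambda S_1=s$. Let $f_k=\log(\mu_k/\mu'_k)$. For $u\in[0,1]$, take $p_k(u)$ proportional to $p_ke^{uf_k}$, with sum $s$. This path joins the two problems, and

$$\dot p_k=p_k(f_k-\bar f),\qquad\bar f=\frac1s\sum_kp_kf_k .$$

We have $\dot C_k=-C_k(1-C_k)(\dot t/t+f_k-\bar f)$. Differentiating the fixed point and using Eq. (31) gives

$$(n-\mathrm{df}_2)\,\dot t/t=-\sum_kC_k(1-C_k)(f_k-\bar f).$$

Set $\theta=\sum_kC_k^2(1-C_k)/(n-\mathrm{df}_2)>0$ and $F_k=C_k^2(C_k-\theta)$. Since $1-C_k=tp_kC_k$,

$$\frac{d}{du}\mathrm{df}_2=-2t\sum_kp_k(f_k-\bar f)F_k.\tag{32}$$

The weighted mean $\bar F=\sum_kp_kF_k/s$ is positive, because Eq. (31) gives

$$ts\bar F=\sum_kC_k(1-C_k)(C_k-\theta)=\theta/t.$$

The function $x^2(x-\theta)$ is nonpositive on $(0,\theta]$ and strictly increasing beyond $\theta$. It therefore crosses the level $\bar F$ exactly once on $x>0$.

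For $u>0$, the sequence $C_k$ is nonincreasing and not constant. Since $\sum_kp_k(F_k-\bar F)=0$, it follows that $F_1>\bar F>F_d$. There is also an index $j$ such that $F_k\ge\bar F$ exactly when $k\le j$. Thus

$$\sum_kp_k(f_k-\bar f)F_k=\sum_kp_k(f_k-f_j)(F_k-\bar F)<0.$$

Every term on the right is nonpositive, and $f_1<f_d$ makes the first or the last one negative. By Eq. (32), $\mathrm{df}_2$ increases strictly along the path, and so does the DE.

If $\lambda'S_1'<\lambda S_1$, the conclusion persists, because lowering a penalty lowers $\kappa$ and raises $\mathrm{df}_2$.

Conversely, $n-d<1/t<n$ implies $\mathrm{df}_2=d-2\lambda S_1/n+O(n^{-2})$ as $n\to\infty$. If $\lambda'S_1'>\lambda S_1$, the order of the two curves is therefore reversed for large $n$. ∎
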